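# The Nonlinear Ergodic Theorem Fails for Stochastic Bregman Primal-Dual Splitting with Vanishing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean geometry, the weighted averages of projected gradient descent-ascent converge to a single saddle point when the step sizes are square summable but not summable. We show that this nonlinear ergodic theorem does not extend to Bregman primal-dual splitting or to mirror descent.

We first give an explicit $5\times5$ zero-sum game. For every pair of entropies on the simplex with locally Lipschitz mirror maps, and every such step size sequence, the averages fail to converge from uncountably many starting points, even with exact gradients. The same holds for the replicator dynamics. For each step size sequence there is also a $6\times 6$ game in which the averages of multiplicative weights fail to converge from the uniform start.

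We then show that failure can be typical under persistent noise. For every $\beta\in(1/2,1]$ we construct a smooth convex problem on a simplex, with two linear constraints, on which the entropic method with small steps proportional to $k^{-\beta}$ has nonconvergent averages with probability close to one. The primal start is uniform and the dual start ranges over an open set. The noise is any bounded martingale difference sequence whose primal part lies in the row space of the constraints.

The $5\times5$ game and the stochastic example have couplings of rank two, and this is sharp. For rank at most one, the averages converge almost surely, given smooth data, bounded noise, strongly convex Legendre entropies and an interior saddle point.

**Key words.** Bregman divergence; primal-dual splitting; nonlinear ergodic theorem; stochastic mirror descent; multiplicative weights; zero-sum games.

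**AMS subject classifications.** 47H25, 65K10, 90C15, 91A26.

## 1 Introduction

### 1.1 Problem Statement and Algorithm

Consider the saddle point problem
$$\min_{x\in C_p}\max_{\mu\in C_d}\ f(x)+\langle Tx,\mu\rangle-h^*(\mu)\tag{P.D.}$$
under the following standing hypothesis.

**(H)** The sets $C_p$ and $C_d$ are closed convex subsets of Euclidean spaces. The functions $f$ and $h^*$ are convex, with Lipschitz gradients on these sets. The map $T$ is linear, and a saddle point exists.

Fix entropies $\phi_p,\phi_d$, step sizes $\gamma_k>0$ and a parameter $\vartheta\in[0,2]$. Let $\Delta_k=(\delta_k^p,\delta_k^d)$ denote the gradient errors.

**Algorithm 1.** Given $(u_0,v_0)$, write $x_k=\nabla\phi_p^*(u_k)$ and $\mu_k=\nabla\phi_d^*(v_k)$, and iterate
$$\begin{aligned}u_{k+1}&=u_k-\gamma_k\big(\nabla f(x_k)+T^*\mu_k+\delta_k^p\big),\\ v_{k+1}&=v_k-\gamma_k\big(\nabla h^*(\mu_k)-T\tilde x_k+\delta_k^d\big),\qquad \tilde x_k=x_k+\vartheta(x_{k+1}-x_k).\end{aligned}$$

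If the entropies are Legendre on the affine hulls of $C_p$ and $C_d$, these updates are Bregman proximal steps. The choice $\vartheta=2$ then gives the stochastic Bregman primal-dual splitting of Silveti-Falls, Molinari and Fadili [24], which builds on Chambolle and Pock [10]. Its nonsmooth terms are here the indicators of the affine hulls. The choice $\vartheta=0$ gives stochastic mirror descent [17], and $\vartheta=1$ its alternating version.

With $w_k=(x_k,\mu_k)$, the *ergodic iterates* are
$$\bar w_k=(\bar x_k,\bar\mu_k)=\frac1{t_k}\sum_{i<k}\gamma_iw_i,\qquad t_k=\sum_{i<k}\gamma_i .$$

The step sizes in [24] are nondecreasing. With persistent noise, that analysis gives convergence of the ergodic gap only to a noise-dominated region. The classical remedy is to take $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. The iterates may then cycle forever, so the output of the method is $\bar w_k$. We ask whether this output converges.

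### 1.2 Contribution and Prior Work

In Hilbert space the answer is yes, under standard boundedness conditions. Following Baillon's nonlinear ergodic theorem [4], this was proved for gradient and splitting methods by Bruck [9], Nemirovski and Yudin [18], and Passty [20]. Stochastic versions are due to Bianchi [6] and to Bianchi, Hachem and Salim [7].

In Bregman geometry, the standard results bound the gap or locate the cluster points of $\bar w_k$ [10, 13, 17, 24]. The Hilbert argument breaks at one step. For saddle points $w'$ and $w''$, Fejér monotonicity makes $\langle\nabla\phi(w_k),w'-w''\rangle$ converge, where $\phi(x,\mu)=\phi_p(x)+\phi_d(\mu)$. This identifies the limit of the averages when $\nabla\phi$ is linear, but not otherwise.

We show that the conclusion itself is false.

- **Theorem 4.1.** One $5\times5$ game defeats all entropies on the simplex with locally Lipschitz mirror maps, for all step sizes as above. Gradients are exact, and the starting points are specially chosen.
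- **Theorem 4.2.** Take the Shannon entropy in the primal and the Euclidean energy in the dual, as in the experiments of [24]. For small power-law steps, nonconvergence occurs with probability close to one from the uniform primal start. The problem depends on the exponent, and the primal errors must lie in the range of $T^*$.
- **Theorem 4.3.** If $\operatorname{rank}T\le1$, the averages converge almost surely, for strongly convex Legendre entropies with an interior saddle point. The rank in the two counterexamples is therefore minimal.

To our knowledge, these are the first counterexamples for the standard entropies in this step size regime.

Bolte and Pauwels [8] and Li and Wei [16] obtained nonconvergent mirror descent iterates from specially designed entropies. For Legendre entropies, our iterates stay in a compact subset of the relative interior. The last-iterate convergence results in [14, 19, 24] use nonvanishing steps and do not conflict with ours. Nonconvergent time averages are also classical near attracting heteroclinic cycles [11], and for a fixed-step rock-paper-scissors map [26]. There the averages do not approach the equilibria, whereas here every cluster point is a saddle point.

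The proofs draw on several known ideas. The Hamiltonian structure of learning in zero-sum games appears in [3, 12]. Chaos in such dynamics was observed numerically in [23] and studied through piecewise linear models in [1, 25]. Our coding of orbits is a topological horseshoe argument [15] in an anti-integrable limit [2]. Chaos alone does not prevent convergence of the averages, which do converge when the equilibrium is unique. We therefore build a horseshoe whose loops have different equilibria as their means.

### 1.3 Paper Organization

Section 2 fixes notation. Section 3 states the assumptions and proves the estimates behind the two constructions. Section 4 contains the three theorems. Section 5 treats the replicator dynamics and multiplicative weights.

## 2 Notations and preliminary facts

We write $\Sigma^n$ for the probability simplex in $\mathbb R^n$, and $r_+=\max(r,0)$. The Shannon entropy $\sum_i x_i\log x_i$ on $\Sigma^n$ has conjugate $\log\sum_ie^{u_i}$, whose gradient is the softmax map. For $\varepsilon>0$ we put
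$$G_\varepsilon=\sum_{k\ge0}\gamma_k^2(1+t_k)^\varepsilon .$$
The letter $C$ denotes constants that may change from line to line.

**Lemma 2.1** (Robbins–Siegmund [21])**.** *Let $V_k\ge0$ be adapted, with $\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+b_k)V_k+b_k$ for a summable deterministic sequence $b_k\geq0$. Then $V_k$ converges almost surely to a finite limit.*

**Remark 2.2.** The averages in [24] are unweighted. Let $\hat w_k=k^{-1}\sum_{i<k}w_i$. Summation by parts gives
$$t_k\bar w_k=\sum_{i=1}^{k-1}(\gamma_{i-1}-\gamma_i)\,i\,\hat w_i+\gamma_{k-1}k\,\hat w_k .$$
If $(\gamma_k)$ is nonincreasing and $t_k\to\infty$, convergence of $\hat w_k$ therefore implies convergence of $\bar w_k$. For such steps our counterexamples apply to both averages.

## 3 Main assumptions and estimations

### 3.1 Main assumptions

**(A1)** The entropies are proper, convex and lower semicontinuous, and their domains have closures $C_p$ and $C_d$. Their conjugates are finite and differentiable, with locally Lipschitz gradients.

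**(A2)** The step sizes are deterministic, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

**(A3)** The starting point is deterministic. For some filtration $(\mathcal F_k)$ and constant $\bar\delta$, the error $\Delta_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[\Delta_k\mid\mathcal F_k]=0$ and $\|\Delta_k\|\le\bar\delta$.

**(A4)** The entropies are strongly convex and are Legendre on the affine hulls of their domains. Some saddle point lies in $\operatorname{ri}C_p\times\operatorname{ri}C_d$.

On a simplex, (A1) holds for every strongly convex entropy. It also holds for every Legendre entropy that is $C^2$ with positive definite Hessian on the relative interior. This covers the Shannon, Burg, Fermi–Dirac and fractional power entropies.

### 3.2 Main estimations for a matrix game

Set $\kappa=10^{-3}$ and
$$s=(1,1,1,-1,0),\qquad a=\big(-\tfrac32,\tfrac12,\tfrac32,0,0\big),\qquad T_0=ss^\top-\kappa\,aa^\top .\tag{3.1}$$
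Every pair $(x,\mu)\in\Sigma^5\times\Sigma^5$ with $T_0x=T_0\mu=0$ is a saddle point of the game $T_0$. An interior one is $x=\mu=(2,3,1,6,1)/13$.

For $p\in\mathbb R^2$ and $r\in\mathbb R$ define
$$\ell(p)=(0,0,-\kappa,-1,0)+p_1s+\kappa p_2a,\qquad J(r)=\max\big\{-\tfrac32r,\ \tfrac12r,\ \tfrac32r-1\big\},$$
$$M(p)=\max_i\ell_i(p)=\max\{p_1+\kappa J(p_2),\ -1-p_1,\ 0\}.$$
The function $J$ has kinks at $0$ and $1$, with $\partial J(0)=[-\frac32,\frac12]$ and $\partial J(1)=[\frac12,\frac32]$. Put
$$E_0=\tfrac1{100},\qquad\eta=\tfrac1{10},\qquad B=[-20,20]^4,\qquad\Gamma=\{(p,q)\in B:\ p_1=-\tfrac12,\ q_1\le-1\}.$$
Note that $0\le\kappa J\le0.03$ on $[-20,20]$.

**Definition 3.1.** A *$\rho$-trajectory* is a Lipschitz curve $(p(t),q(t))$ in $B$, with measurable controls $x(t),\mu(t)\in\Sigma^5$, such that almost everywhere
$$\|\dot p-(-\langle s,\mu\rangle,\langle a,\mu\rangle)\|_\infty\le\rho,\qquad\|\dot q-(\langle s,x\rangle,-\langle a,x\rangle)\|_\infty\le\rho,\tag{3.2}$$
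$$\langle x,\ell(p)\rangle\ge M(p)-\rho,\qquad\langle\mu,\ell(q)\rangle\ge M(q)-\rho,\tag{3.3}$$
$$|M(p)+M(q)-E_0|\le\rho.\tag{3.4}$$

The pair $(p_1,q_1)$ acts as a clock. In each revolution it switches on a displacement of $q_2$ and then a displacement of $p_2$.

**Lemma 3.2.** *There is $\rho\in(0,\frac12)$ with the following properties. In a fixed neighborhood of any visit to $\Gamma$, a $\rho$-trajectory satisfies $q_1<-1$ and $\dot p_1\ge\frac12$. Every $\rho$-trajectory on $[0,5]$ that starts in $\Gamma$ first returns to $\Gamma$ at a time $t'\in(3,5)$. Writing $(p_2,q_2)$ and $(p_2',q_2')$ for the values at times $0$ and $t'$, we have:*

1. *if $\operatorname{dist}(p_2,\{0,1\})\ge\eta$, then $|q_2'-q_2+J'(p_2)|\le0.1$;*
2. *if $\operatorname{dist}(q_2',\{0,1\})\ge\eta$, then $|p_2'-p_2-J'(q_2')|\le0.1$;*
3. *if $p_2\le\eta$, then $\int_0^{t'}x_3\,dt\le0.03$;*
4. *in all cases, $\int_0^{t'}x_3\,dt\ge q_2-q_2'-0.6$.*

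*Proof.* At a visit to $\Gamma$ we have $M(p)=0$, so $\ell_4(q)\ge E_0-\rho$. For small $\rho$, in a fixed neighborhood of that point, $\ell_4(q)\ge E_0/2$ and the other coordinates of $\ell(q)$ are nonpositive. Then (3.3) gives $\mu_4\ge1-2\rho/E_0$, and (3.2) gives $\dot p_1\ge\frac12$.

*The case $\rho=0$.* Call a point $p$ *high* (H) if $p_1+\kappa J(p_2)>0$, *low* (L) if $p_1<-1$, and *neutral* (N) if both reverse inequalities hold strictly. By (3.3), the controls are supported on maximal coordinates of $\ell$. Hence each player's zone determines the other player's motion:

| zone | if $p$ is in the zone | if $q$ is in the zone |
|---|---|---|
| H | $\dot q_1=1,\ \dot q_2\in-\partial J(p_2)$ | $\dot p_1=-1,\ \dot p_2\in\partial J(q_2)$ |
| L | $\dot q=(-1,0)$ | $\dot p=(1,0)$ |
| N | $\dot q=0$ | $\dot p=0$ |

While $p$ is high, $q_1+\kappa J(q_2)$ increases at rate at least $1-\frac94\kappa>\frac12$. While $q$ is high, $p_1+\kappa J(p_2)$ decreases at rate at least $\frac12$.

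Since $M(p)+M(q)=E_0>0$, whenever one point is on a zone boundary the other is high or low. Each boundary is therefore crossed instantly. Starting from $\Gamma$, the zones of $(p,q)$ follow the order
$$\mathrm{NL},\ \mathrm{HL},\ \mathrm{HN},\ \mathrm{HH},\ \mathrm{NH},\ \mathrm{LH},\ \mathrm{LN},\ \mathrm{LL},\ \mathrm{NL}.$$
Each stage without an N lasts at most $2E_0$. Each of the other four lasts between $0.97$ and $1$, counting the two parts of NL together. Thus the first return time lies in $[3.88,4.08]$.

The coordinate $q_2$ moves only while $p$ is high. During that time $q_1$ rises at unit speed from $-1-E_0$ to $E_0-\kappa J(q_2')$, so the duration $\tau$ lies in $[0.99,1.02]$. Meanwhile the second coordinate of $p$ moves only in stage HH, and by at most $3E_0<\eta$. Under the hypothesis of (1) we get $q_2'-q_2=-\tau J'(p_2)$. This is (1), with $0.03$ in place of $0.1$.

In the same way, $q$ is high for a duration in $[0.99,1.02]$. Throughout it, the second coordinate of $q$ is within $3E_0$ of $q_2'$. This gives (2), again with $0.03$.

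If $p_2\le\eta$, the third coordinate of $\ell(p)$ is not maximal while $p$ is high, so $\int x_3=0$. Finally, $\langle a,x\rangle\le\frac12(x_1+x_2+x_3)+x_3$ gives $q_2-q_2'\le0.51+\int x_3$. All four conclusions therefore hold with room to spare.

*The case of small $\rho$.* Suppose that a conclusion fails along $\rho_n$-trajectories with $\rho_n\to0$. Along a subsequence, the curves converge uniformly and the controls converge weak-$*$. The limit is a $0$-trajectory starting in $\Gamma$, which visits $\Gamma$ exactly twice in $[0,5]$. By the transversality proved at the start, the first return times exist for large $n$ and converge. The hypotheses in (1)–(3) are closed conditions, so the limit contradicts the case $\rho=0$. ∎

We fix this $\rho$ from now on.

**Lemma 3.3.** *Let $(p^r,q^r)$, for $r\in[-\eta,\eta]$, be curves on $[0,\infty)$ that are jointly continuous in $(r,t)$ and satisfy*
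$$p^r(0)=(-\tfrac12,r),\qquad q^r(0)=(-1-E_0,0).\tag{3.5}$$
*Suppose that each is a $\rho$-trajectory until it first leaves $B$. Then, for uncountably many $r$, the curve stays in $B$ forever and*
$$\liminf_{t\to\infty}\frac1t\int_0^tx_3\le\frac1{100},\qquad\limsup_{t\to\infty}\frac1t\int_0^tx_3\ge\frac1{50}.\tag{3.6}$$

*Proof.* Let $(\sigma_n)$ be a sequence in $\{0,1\}$ with $\sigma_0=0$ and no two consecutive ones. Checking the three possible transitions shows that
$$\sigma_n-\sigma_{n+1}\in\partial J(\sigma_n),\qquad\sigma_{n+1}-\sigma_n\in\partial J(\sigma_{n+1}).\tag{3.7}$$
In each case the number is at distance at least $\frac12$ from both ends of the interval.

Write $p_2^{(n)},q_2^{(n)}$ for the second coordinates at the $n$-th return to $\Gamma$. We construct nested compact intervals $I_n$ with two properties:

- For $r\in I_n$, the first $n$ returns occur before the curve leaves $B$, and $p_2^{(j)}$ and $q_2^{(j)}$ are within $\eta$ of $\sigma_j$ for all $j\le n$.
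- The function $p_2^{(n)}$ takes the two values $\sigma_n\pm\eta$ at the ends of $I_n$.

Take $I_0=[-\eta,\eta]$, and suppose that $I_n$ is given. The $n$-th return lies in $[-2,2]^4$ and all speeds are at most $2$, so the curve stays in the interior of $B$ for five more time units. Lemma 3.2 provides the next return. It depends continuously on $r\in I_n$ by transversality.

At the two ends of $I_n$, the slope $J'(p_2^{(n)})$ takes the two extreme values of $\partial J(\sigma_n)$. By Lemma 3.2(1), $q_2^{(n+1)}$ is there within $0.2$ of $\sigma_n-J'(p_2^{(n)})$. By (3.7), these two values of $q_2^{(n+1)}$ lie on opposite sides of $[\sigma_{n+1}-\eta,\sigma_{n+1}+\eta]$. Choose a subinterval on which $q_2^{(n+1)}$ stays in this segment and runs from one end of it to the other.

At the ends of that subinterval, Lemma 3.2(2) and (3.7) place $p_2^{(n+1)}$ on opposite sides of the same segment. A second restriction yields $I_{n+1}$.

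Take $r\in\bigcap_nI_n$. Different sequences $(\sigma_n)$ give different values of $r$. A transition $0\to0$ lasts at least $3$ and contributes at most $0.03$ to $\int x_3$. An excursion $0\to1\to0$ lasts at most $10$ and contributes at least $0.8-0.6=0.2$, by Lemma 3.2(4).

Now alternate blocks of transitions $0\to0$ with blocks of excursions, so that the ratio of each block's length to the total length of its predecessors tends to infinity. This gives (3.6), and there are uncountably many such sequences. ∎

### 3.3 Main estimations for a damped oscillator

Let $\alpha_1,\dots,\alpha_n$ be a list of real numbers that is symmetric about $0$ and not identically zero. For scalar $p$ and $q$ define
$$F(p)=\log\frac1n\sum_ie^{\alpha_ip},\qquad H(p,q)=F(p)+\tfrac12q^2,\qquad X(p,q)=(-q,F'(p)).$$
The function $F$ is even, analytic and coercive. Moreover $F''>0$, and both $F'$ and $F''$ are bounded.

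Each level set $\{H=E\}$ with $E>0$ is a periodic orbit of $X$. Its period $P(E)$ is a transversal return time, so it is analytic in $E$. The coordinate $q$ travels a distance $4\sqrt{2E}$ per period at bounded speed, so $P$ is not constant.

Noise in the energy affects the phase through the variation of $P$. The next lemma makes this effect as weak as we need.

**Lemma 3.4.** *For every $N_0\ge1$ there are a list $(\alpha_i)$, an energy $E_*>0$ and an integer $N>N_0$ such that $P-P(E_*)$ vanishes at $E_*$ to order exactly $N$.*

*Proof.* Let $Z_r$ be the sum of $r$ independent uniform signs, divided by $\sqrt r$, and let $Z_\infty$ be standard Gaussian. For $c\in\mathbb R^{N_0}$ near $0$, put
$$F_{r,c}(p)=\log\mathbb E\exp\Big(p\Big(Z_r+\sum_{j=1}^{N_0}c_j\sin(jZ_r)\Big)\Big).$$
For finite $r$ this has the required form, with $n=2^r$.

By the central limit theorem and uniform subgaussian bounds, $F_{r,c}\to F_{\infty,c}$ locally uniformly, together with all derivatives in $(p,c)$. Smooth dependence of transversal return times gives the same convergence for the periods $P_{r,c}(E)$.

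We have $F_{\infty,0}(p)=p^2/2$, so $P_{\infty,0}\equiv2\pi$. Also
$$\partial_{c_j}F_{\infty,c}(p)\big|_{c=0}=e^{-j^2/2}\,p\sin(jp)=:W_j(p).$$
Let $\mathcal A(E)$ be the area of $\{H\le E\}$, so that $P=\mathcal A'$. At $(r,c)=(\infty,0)$,
$$\partial_{c_j}\mathcal A(E)=-\int_0^{2\pi}W_j\big(\sqrt{2E}\cos\theta\big)\,d\theta=e^{-j^2/2}\sum_{l\ge1}d_l\,j^{2l-1}E^l,$$
where every $d_l$ is nonzero and independent of $j$.

By a Vandermonde argument, the entire functions $\partial_{c_j}P'=\partial_{c_j}\mathcal A''$ are linearly independent. Their Wronskian is therefore nonzero at some $E_*>0$. Consequently the map
$$c\mapsto\big(P_{\infty,c}^{(l)}(E_*)\big)_{l=1}^{N_0}$$
has a nondegenerate zero at $c=0$. Such a zero persists under small $C^1$ perturbations, hence for large finite $r$. The resulting period function is analytic and nonconstant, so its order of vanishing is finite. ∎

Fix any $(\alpha_i)$, $E_*$ and $N\ge1$ for which $P-P(E_*)$ vanishes at $E_*$ to order exactly $N$. Define $p_*>0$ by $F(p_*)=E_*$, and set
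$$m_*=F'(p_*),\qquad P_*=P(E_*),\qquad\omega=2\pi/P,\qquad\omega_*=\omega(E_*),\qquad\psi(p)=(F'(p)-m_*)_+^{N+1/2}.$$
Let $\theta$ be the smooth angle coordinate on $\mathbb R^2\setminus\{0\}$ that vanishes on the positive $p$-axis and satisfies $\langle\nabla\theta,X\rangle=\omega(H)$.

For $b>0$ and bounded martingale differences $(\xi_k,\xi_k')$, consider the recursion
$$\begin{aligned}p_{k+1}&=p_k-\gamma_k\big(q_k+b\,\psi(p_k)+\xi_k\big),\\ q_{k+1}&=q_k+\gamma_k\big((1-\vartheta)F'(p_k)+\vartheta F'(p_{k+1})-\xi_k'\big).\end{aligned}\tag{3.8}$$
Put $y_k=H(p_k,q_k)-E_*$, and let $\theta_k\in\mathbb R$ be the angle lifted along the polygonal path of the iterates.

**Lemma 3.5.** *Assume (A2). There are $\bar y=\bar y(b)>0$ and a constant $\nu\ne0$ independent of $b$ with the following property. If $0<y_0<\bar y$, then outside an event of probability at most $CG_{2/N}$,*
$$y_k\to0,\qquad\sum_k\gamma_k\psi(p_k)<\infty,$$
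*and the function $\varphi(t)=\theta_k-\omega_*t$, for $t\in[t_k,t_{k+1})$, satisfies*
$$\varphi(\lambda t)-\varphi(t)\longrightarrow\frac\nu b\log\lambda\qquad(t\to\infty)\tag{3.9}$$
*uniformly for $\lambda$ in compact subsets of $(0,1]$. The constant $C$ depends only on $F$, $E_*$, $b$, $y_0$ and the bound on the noise.*

*Proof.* By enlarging $C$ we may assume that $G_{2/N}$, and hence every $\gamma_k$, is small.

*Step 1: the errors.* Let $\tau$ be the first index with $|y_k|>E_*/2$, and write $\zeta_k=(p_k,q_k)$. For $\Phi\in\{p,q,H,\theta\}$ and $k<\tau$, Taylor's formula gives
$$\Phi(\zeta_{k+1})-\Phi(\zeta_k)=\gamma_k\big\langle\nabla\Phi(\zeta_k),\,X(\zeta_k)-(b\psi(p_k),0)\big\rangle+r_k^\Phi .\tag{3.10}$$
Here $r_k^\Phi$ is a martingale difference of size $O(\gamma_k)$ plus a term of size $O(\gamma_k^2)$. Set $r_k^\Phi=0$ for $k\ge\tau$, and define
$$\Lambda_k=(1+t_k)^{1/N},\qquad e_k=\sup_{l\ge j\ge k}\Big(\gamma_j+\max_\Phi\Big|\sum_{i=j}^lr_i^\Phi\Big|\Big).$$

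Since $\sum\Lambda_k^2\gamma_k^2=G_{2/N}$, each series $\sum\Lambda_kr_k^\Phi$ converges almost surely. By Doob's inequality, the supremum of its partial sums has second moment $O(G_{2/N})$. Abel summation with the nonincreasing weights $1/\Lambda_k$ now gives
$$\Lambda_ke_k\to0\ \text{ a.s.},\qquad\mathbb P\Big(\sup_k\Lambda_ke_k>\epsilon\Big)\le CG_{2/N}/\epsilon^2 .\tag{3.11}$$

Put $Q=F'\psi$, a nonnegative nondecreasing function, and $Y_k=y_k+\sum_{i\ge k}r_i^H$. Then $|Y_k-y_k|\le e_k$, and (3.10) becomes
$$Y_{k+1}=Y_k-b\gamma_kQ(p_k)\qquad(k<\tau).\tag{3.12}$$

*Step 2: dissipation over one period.* Let $\pi_y(t)$ be the first coordinate of the undamped orbit of energy $E_*+y$, with its maximum at $t=0$. Define $I(y,d)=\int Q(\pi_y(t)+d)\,dt$, the integral being over one period centered at $0$.

For $|y|\le E_*/2$, we have $\pi_y(t)\le p_*+C|y|-t^2/C$ on that period. Near $(y,t)=(0,0)$,
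$$\pi_y(t)=p_*+\frac y{m_*}-\frac{m_*}2t^2+o(|y|+t^2).$$
Moreover $Q(p)\le C(p-p_*)_+^{N+1/2}$, and $Q(p)/(p-p_*)^{N+1/2}$ has a positive limit as $p\downarrow p_*$. It follows that, for some $K>0$,
$$I(y,d)\le C(|y|+|d|)^{N+1},\qquad I(y,d)\sim Ky^{N+1}\quad\text{as }y\downarrow0,\ d=o(y).\tag{3.13}$$
The second statement is obtained by rescaling $t$ by $\sqrt y$ and applying dominated convergence.

Let $k_0=0$, and let $k_{n+1}$ be the first index with $t_{k_{n+1}}\ge t_{k_n}+P_*$. Suppose that $k=k_n<\tau$ and $e_k\le Y_k\le1$.

In the window starting at $k$, up to $\tau$, we have $y_j\le2Y_k$. Hence $\psi(p_j)\le CY_k^{N+1/2}$. By (3.10) and Gronwall's inequality, the piecewise constant interpolation of $\zeta_j$ stays within
$$d=C\big(e_k+Y_k^{N+1/2}\big)$$
of the undamped orbit through $\zeta_k$. The length of a full window differs from the period of this orbit by $O(Y_k)$.

Since $Q$ is monotone, the decrease of $Y$ over a full window therefore lies between $bI(y_k,-d)$ and $bI(y_k,d)$, up to an error $O(Y_k^{N+3/2})$. The upper bound also holds for a window cut off at $\tau$. In particular, the decrease is at most $C_1Y_k^{N+1}$, with $C_1$ independent of $y_0$ and of the noise.

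*Step 3: the energy stays above the noise.* Choose $\bar y<\min(\frac12,E_*/4)$ with $C_1(2\bar y)^N\le\frac12$. Work on the event $\sup_k\Lambda_ke_k\le\epsilon$, where $\epsilon\le y_0/2$ is fixed below. Then $y_0/2\le Y_0\le3y_0/2$.

Suppose that $k_n<\tau$ and $e_{k_n}\le Y_{k_n}$. By Step 2, $Y$ stays in $[Y_{k_n}/2,Y_0]$ during the window. Thus $|y_j|\le2y_0<E_*/2$ there, and $\tau$ is not reached. In addition,
$$Y_{k_{n+1}}^{-N}\le Y_{k_n}^{-N}\big(1-C_1Y_{k_n}^N\big)^{-N}\le Y_{k_n}^{-N}+C_2 .$$
Since $t_{k_n}\ge nP_*$, iterating this bound gives $Y_{k_{n+1}}\ge c_0/\Lambda_{k_{n+1}}$, where $c_0>0$ depends only on $y_0$, $N$, $C_2$ and $P_*$. The choice $\epsilon=\min(c_0,y_0/2)$ closes the induction.

Hence $\tau=\infty$, and $e_k=o(Y_k)$ by (3.11).

*Step 4: asymptotics.* From (3.12) and $Q\ge m_*\psi$ we get $\sum\gamma_k\psi(p_k)<\infty$. Late iterates therefore follow the undamped flow arbitrarily closely over any fixed time span. If $Y_k$ had a positive limit, every late revolution would decrease $Y$ by a fixed amount, which is impossible. So $Y_k\to0$.

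Step 2 and (3.13) now give $Y_{k_n}-Y_{k_{n+1}}\sim bKY_{k_n}^{N+1}$. Hence $Y_{k_{n+1}}^{-N}-Y_{k_n}^{-N}\to NbK$. Since $t_{k_n}\sim nP_*$, we obtain
$$y_k^N\sim\frac{P_*}{NbK\,t_k}.$$
The function $\omega-\omega_*$ vanishes at $E_*$ to order exactly $N$. Therefore $\omega(E_*+y_k)-\omega_*\sim\nu/(bt_k)$, for some $\nu\neq0$ independent of $b$.

In (3.10) with $\Phi=\theta$, the damping terms and the errors form convergent series. Summing over $\lambda t\le t_k<t$ gives (3.9). ∎

## 4 Convergence Analysis

### 4.1 Failure of Ergodic Convergence on the Simplex

**Theorem 4.1.** *Let $C_p=C_d=\Sigma^5$, $f=h^*=0$ and $T=T_0$. Let the entropies satisfy (A1), let the step sizes satisfy (A2), let $\vartheta\in[0,2]$, and let $\Delta_k=0$. There are uncountably many starting points for which $(u_k,v_k)$ is bounded, every cluster point of $\bar w_k$ is a saddle point, and*
$$\liminf_{k\to\infty}\,(\bar x_k)_3\le\frac1{100}<\frac1{50}\le\limsup_{k\to\infty}\,(\bar x_k)_3 .$$

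*Proof.* For either entropy $\phi$, put $\Psi_R(z)=(\phi^*(Rz)-\phi^*(0))/R$. The recession function of $\phi^*$ is the support function of $\Sigma^5$ [22, Theorem 13.3], so $\Psi_R(z)\to\max_iz_i$ as $R\to\infty$. The functions $\Psi_R$ are uniformly Lipschitz, so the convergence is locally uniform. Fix $R$ such that the error is at most $\rho/8$ on $\ell([-21,21]^2)$, for both entropies. Convexity also gives
$$\langle\nabla\phi^*(Rz),z\rangle\ge\Psi_R(z).\tag{4.1}$$

Start the algorithm at an index $k_0$, chosen below, from $u_{k_0}=R\ell(p^r(0))$ and $v_{k_0}=R\ell(q^r(0))$, with the points in (3.5). By (3.1), $u_k=R\ell(p_k)$ and $v_k=R\ell(q_k)$ for all $k\geq k_0$, where $p_k,q_k\in\mathbb R^2$ satisfy
$$p_{k+1}=p_k+\frac{\gamma_k}R\big(-\langle s,\mu_k\rangle,\langle a,\mu_k\rangle\big),\qquad q_{k+1}=q_k+\frac{\gamma_k}R\big(\langle s,\tilde x_k\rangle,-\langle a,\tilde x_k\rangle\big).\tag{4.2}$$
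Interpolate linearly, giving step $k$ the duration $\gamma_k/R$, and use $x_k,\mu_k$ as the controls on that step. The resulting curves are jointly continuous in $r$ and time.

Until a curve leaves $B$, the local Lipschitz bound in (A1) gives $\|\tilde x_k-x_k\|\le C_R\gamma_k$. Hence (3.2) holds for large $k_0$. So does (3.3), by (4.1).

For (3.4), expand the conjugates along one step:
$$\phi_p^*(u_{k+1})+\phi_d^*(v_{k+1})-\phi_p^*(u_k)-\phi_d^*(v_k)=\gamma_k\langle T_0(\tilde x_k-x_k),\mu_k\rangle+O_R(\gamma_k^2)=O_R(\gamma_k^2).\tag{4.3}$$
Initially $M(p)+M(q)=E_0$. Until the curve leaves $B$, we therefore have
$$|M(p)+M(q)-E_0|\le\frac\rho2+C_R\Big(\sum_{k\ge k_0}\gamma_k^2+\sup_{k\ge k_0}\gamma_k\Big).$$
This is at most $\rho$ for large $k_0$, uniformly in $r$. Lemma 3.3 now provides uncountably many bounded trajectories satisfying (3.6).

It remains to start at index $0$. The map $(u_0,v_0)\mapsto(u_{k_0},v_{k_0})$ is the identity plus a bounded continuous map, so it is onto by Brouwer's theorem. Each of our trajectories is thus the tail of a full run. The first $k_0$ steps do not affect the cluster points of the averages.

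Finally, boundedness of $(u_k,v_k)$ and $\tilde x_k-x_k\to0$ imply $T_0\bar\mu_k\to0$ and $T_0\bar x_k\to0$. Every cluster point is therefore a saddle point. ∎

### 4.2 Failure with High Probability under Persistent Noise

**Theorem 4.2.** *For every $\varepsilon>0$ there are an integer $n$, a linear map $T:\mathbb R^{n^2}\to\mathbb R^2$ of rank two, a convex $C^2$ function $f$, and a nonempty open set $O\subset\mathbb R^2$ with the following properties.*

*Take $C_p=\Sigma^{n^2}$ with the Shannon entropy, $C_d=\mathbb R^2$ with $\phi_d=\frac12\|\cdot\|^2$, and $h^*=0$. Then (H), (A1) and (A4) hold. Let $x_0$ be uniform, $\mu_0\in O$ and $\vartheta\in[0,2]$. Assume (A2), (A3), and $\delta_k^p\in\operatorname{ran}T^*$ for all $k$. With probability at least*
$$1-C\sum_{k\ge0}\gamma_k^2(1+t_k)^\varepsilon,$$
*the sequence $(u_k,v_k)$ is bounded, every cluster point of $\bar w_k$ is a saddle point, and $\bar x_k$ does not converge. The constant $C$ depends only on the problem, on $\mu_0$ and on $\bar\delta$. If $\varepsilon\ge2$, one can take $n=2$.*

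*Proof.* Use Lemma 3.4 to obtain $(\alpha_i)$, $E_*$ and $N\ge2/\varepsilon$, so that $G_{2/N}\le G_\varepsilon$. If $\varepsilon\ge2$, it suffices to take $\alpha=(1,-1)$, $N=1$ and any $E_*$ with $P'(E_*)\ne0$.

Index $x$ by pairs $(i,j)$, and set
$$Tx=\Big(\sum_{i,j}\alpha_ix_{ij},\ \sum_{i,j}\alpha_jx_{ij}\Big),\qquad f(x)=\frac1{N+3/2}\sum_{b=1}^2b\,\big((Tx)_b-m_*\big)_+^{N+3/2}.$$
Every $(x,0)$ with $x\in\Sigma^{n^2}$ and $Tx=0$ is a saddle point. This includes the uniform $x$, so (H), (A1) and (A4) hold.

We may take $u_0=0$. Every increment of $u_k$ lies in $\operatorname{ran}T^*$, so $(u_k)_{ij}=\alpha_ip_k^1+\alpha_jp_k^2$ for some scalars $p_k^1,p_k^2$. Thus $x_k$ is a product distribution, and
$$Tx_k=\big(F'(p_k^1),F'(p_k^2)\big),\qquad S(x_k)=F'(p_k^1)F'(p_k^2),\qquad\text{where }S(x):=\sum_{i,j}\alpha_i\alpha_jx_{ij}.$$
Write $\mu_k=(q_k^1,q_k^2)$. For $b=1,2$, the pair $(p_k^b,q_k^b)$ obeys (3.8), with $p_0^b=0$. Let
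$$O=\{\mu\in\mathbb R^2:\ 0<\tfrac12\mu_b^2-E_*<\bar y(b)\text{ for }b=1,2\}.$$

Work on the event where the conclusions of Lemma 3.5 hold for both pairs and $\sum\gamma_k\Delta_k$ converges. It has the stated probability. On this event the iterates are bounded. Summing (3.8) and dividing by $t_k$ gives $\bar\mu_k\to0$ and $T\bar x_k\to0$, so all cluster points are saddle points.

We show that the linear functional $S(\bar x_k)$ does not converge. Let $m(\theta)=\sum_j\hat m_je^{\mathrm ij\theta}$ be the value of $F'(p)$ at angle $\theta$ on $\{H=E_*\}$. This function is real, smooth and nonconstant, and
$$S(x_k)=m(\theta_k^1)\,m(\theta_k^2)+o(1).$$
Let $\theta^b(t)=\omega_*t+\varphi^b(t)$ be the interpolated angles. For integers $j$ and $l$, (3.9) gives
$$\frac1t\int_0^te^{\mathrm i(j\theta^1+l\theta^2)}=e^{\mathrm i(j\varphi^1(t)+l\varphi^2(t))}\int_0^1e^{\mathrm i(j+l)\omega_*t\lambda}\,\lambda^{\mathrm i\nu(j+l/2)}\,d\lambda+o(1).$$
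If $j+l\ne0$, the last integral tends to $0$ by the Riemann–Lebesgue lemma. If $l=-j$, it equals $(1+\mathrm ij\nu/2)^{-1}$.

Since $\sum|\hat m_j|<\infty$, we may sum over $j$ and $l$. With $\chi=\varphi^1-\varphi^2$, this yields
$$S(\bar x_k)=\Xi(\chi(t_k))+o(1),\qquad\Xi(\chi)=\sum_j\frac{|\hat m_j|^2}{1+\mathrm ij\nu/2}\,e^{\mathrm ij\chi}.$$
The function $\Xi$ is continuous, $2\pi$-periodic and nonconstant.

By (3.9), $\chi(\lambda t)-\chi(t)\to\frac\nu2\log\lambda$ locally uniformly, and $\nu\neq0$. Hence every angle is a cluster point of $\chi(t_k)$ modulo $2\pi$. Every value of $\Xi$ is therefore a cluster point of $S(\bar x_k)$. ∎

For $\gamma_k=\gamma(k+1)^{-\beta}$ with $\beta\in(1/2,1]$, choose $\varepsilon$ with $\varepsilon(1-\beta)<2\beta-1$. The averages then fail to converge with probability $1-O(\gamma^2)$ as $\gamma\to0$. Four primal variables suffice when $\beta>3/4$.

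The condition $\delta_k^p\in\operatorname{ran}T^*$ holds whenever the stochastic gradient is the gradient of a random function of $Tx$. The errors may depend on the iterates and need not vanish.

### 4.3 Ergodic Convergence for Couplings of Rank One

**Theorem 4.3.** *Assume (H), (A1)–(A4) and $\operatorname{rank}T\le1$. For every $\vartheta\in[0,2]$ and every starting point, $\bar w_k$ converges almost surely to a saddle point.*

*Proof.* Restricting to the affine hulls does not increase the rank, so we may assume that $C_p$ and $C_d$ have nonempty interior. Put $z_k=(u_k,v_k)$ and
$$A(x,\mu)=\big(\nabla f(x)+T^*\mu,\ \nabla h^*(\mu)-Tx\big).$$
The operator $A$ is monotone and Lipschitz. Its zeros in the interior form the set $\mathcal S^\circ$ of interior saddle points. By (A4) and [22, Theorem 26.5], $\phi^*$ is strictly convex, and $\nabla\phi^*$ is a Lipschitz bijection onto the interior of $C_p\times C_d$.

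For $w\in\mathcal S^\circ$, let $V_w(z)=\phi^*(z)-\langle z,w\rangle+\phi(w)$. This function is coercive and dominates a positive multiple of $\|\nabla\phi^*(z)-w\|^2$. The algorithm reads
$$z_{k+1}=z_k-\gamma_k(Aw_k+\Delta_k)+O\big(\gamma_k^2(1+\|w_k\|)\big).$$
The descent lemma and the monotonicity of $A$ give
$$\mathbb E[V_w(z_{k+1})\mid\mathcal F_k]\le V_w(z_k)+C\gamma_k^2\big(1+V_w(z_k)\big).$$

Apply Lemma 2.1 to finitely many points that affinely span $\mathcal S^\circ$. Since $V_w-\phi(w)$ is affine in $w$, almost surely $V_w(z_k)$ converges for all $w\in\mathcal S^\circ$ simultaneously. Also, $z_k$ is bounded and $\sum\gamma_k\Delta_k$ converges. Fix such an outcome.

By Gronwall's inequality, the interpolated sequence asymptotically follows the flow of $\dot z=-A\nabla\phi^*(z)$ on every time window of fixed length (see [5]). Its cluster set $\Omega$ is therefore compact and invariant under this flow. Each $V_w$ is constant on $\Omega$. By subtraction,
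$$\langle z-z',w-w'\rangle=0\qquad(z,z'\in\Omega,\ \ w,w'\in\mathcal S^\circ).\tag{4.4}$$

Fix $w^\star=(x^\star,\mu^\star)\in\mathcal S^\circ$. For interior $w=(x,\mu)$, we have
$$\langle Aw,w-w^\star\rangle=\langle\nabla f(x)-\nabla f(x^\star),x-x^\star\rangle+\langle\nabla h^*(\mu)-\nabla h^*(\mu^\star),\mu-\mu^\star\rangle .$$
If this vanishes, then $x$ minimizes $f-\langle\nabla f(x^\star),\cdot\rangle$, and similarly for $\mu$. Hence
$$\nabla f(x)=\nabla f(x^\star),\qquad\nabla h^*(\mu)=\nabla h^*(\mu^\star).\tag{4.5}$$
The interior points satisfying (4.5) form a convex set.

In particular, (4.5) holds on $\mathcal S^\circ$. So $\mathcal S^\circ=\mathcal S_p\times\mathcal S_d$, where $\mathcal S_p$ is the set of interior $x$ with $\nabla f(x)=\nabla f(x^\star)$ and $Tx=Tx^\star$, and $\mathcal S_d$ is defined likewise.

Since $V_{w^\star}$ is constant along orbits in $\Omega$, (4.5) also holds on $\nabla\phi^*(\Omega)$. The flow on $\Omega$ is therefore
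$$\dot u=-T^*(\mu-\mu^\star),\qquad\dot v=T(x-x^\star).\tag{4.6}$$

If $\Omega$ contains a rest point $z$, then $w=\nabla\phi^*(z)\in\mathcal S^\circ$ and $V_w(z_k)\to0$. In that case $w_k\to w$ and we are done.

Otherwise $T=\mathsf b\mathsf a^\top$ with $\mathsf a,\mathsf b\ne0$. By (4.6), each orbit in $\Omega$ lies in a plane $(u+\mathbb R\mathsf a)\times(v+\mathbb R\mathsf b)$. On that plane, (4.6) is the Hamiltonian flow of the strictly convex coercive function $V_{w^\star}$. The orbit is thus a whole level curve, and it is periodic.

Each such orbit has a point where $\dot v=0$, and at that point $x\in\mathcal S_p$. Take such points on two orbits. By (4.4) they satisfy $\langle u-u',x-x'\rangle=0$, so $u=u'$ by strict convexity. The same argument applies to $v$ at points where $\dot u=0$. The two orbits therefore lie in the same plane. They also have the same value of $V_{w^\star}$, so they coincide.

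Thus $\Omega$ is a single periodic orbit. Cutting time into windows of one period shows that $\bar w_k$ converges to the mean of $\nabla\phi^*$ over this orbit. The mean satisfies (4.5) by convexity. Integrating (4.6) over one period shows that it belongs to $\mathcal S^\circ$. ∎

## 5 Applications

### 5.1 Replicator Dynamics

**Corollary 5.1.** *Under (A1), the flow $\dot u=-T_0\nabla\phi_d^*(v)$, $\dot v=T_0\nabla\phi_p^*(u)$ of the game $T_0$ has uncountably many bounded solutions whose time-averaged strategies do not converge. In particular, the replicator dynamics of a two-player zero-sum game can have interior orbits with nonconvergent time averages.*

*Proof.* Substitute $u=R\ell(p)$ and $v=R\ell(q)$, with $R$ as in Theorem 4.1, and divide time by $R$. Then (3.2) holds with zero error, and (3.3) follows from (4.1). The quantity $\phi_p^*(u)+\phi_d^*(v)$ is conserved, which gives (3.4). Lemma 3.3 applies. The Shannon entropy gives the replicator dynamics. ∎

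For the replicator dynamics these starting points must form a null set. Modulo constant vectors, the flow in $(u,v)$ preserves Lebesgue measure and a coercive function, so Birkhoff's ergodic theorem gives convergence almost everywhere.

### 5.2 Multiplicative Weights from the Uniform Distribution

**Corollary 5.2.** *Use the Shannon entropy for both players, exact gradients, step sizes satisfying (A2), and $\vartheta\in[0,2]\setminus\{1\}$. There is a $6\times6$ zero-sum matrix game in which $\bar x_k$ does not converge when both players start from the uniform distribution.*

*Proof.* We add a dominated strategy for each player, whose only role is to steer the first step. Write $x=(x',x_6)$ and $\mu=(\mu',\mu_6)$, and consider the payoff
$$\lambda\langle T_0x',\mu'\rangle+\mu_6\langle d,x'\rangle+x_6\langle d',\mu'\rangle+L(x_6-\mu_6).$$
On $\Sigma^6\times\Sigma^6$ this is a matrix game. Making the last term bilinear changes the updates only by constant vectors, which softmax ignores.

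Fix $R$ as in the proof of Theorem 4.1. Take $\lambda>0$ so small that, with the steps $\lambda\gamma_k$ and $k_0=1$, the estimates of that proof hold with tolerance $3\rho/4$.

Start from $u_0=v_0=0$. Then
$$u_1'=-\gamma_0\big(\lambda T_0\mu_0'+d/6\big),\qquad v_1'=\gamma_0\big(\lambda T_0\tilde x_0'+\tilde x_{0,6}\,d'\big).$$
Choose $d=d(r)$ so that $u_1'=R\ell(p^r(0))$. As $L\to\infty$, the point $x_1$ tends to $(\operatorname{softmax}(u_1'),0)$, and $\tilde x_{0,6}\to(1-\vartheta)/6\ne0$. We can therefore choose $d'=d'(r)$, continuous in $r$ and independent of $L$, so that $v_1'\to R\ell(q^r(0))$ uniformly in $r$.

For large $L$ and all $k\ge1$, both $x_{k,6}$ and $\mu_{k,6}$ are at most $e^{-Lt_k/2}$. Hence step $k\ge1$ for $(u_k',v_k')$ differs by $O(\gamma_ke^{-Lt_k/2})$ from a step of size $\lambda\gamma_k$ of the $5\times5$ iteration, taken from the same point. The sum of these errors tends to $0$ as $L\to\infty$.

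Define $(p_k,q_k)$ for $k\ge1$ by the initial values (3.5) and the recursion (4.2), using $\lambda\gamma_k$, $\mu_k'$ and $\tilde x_k'$. Use $\operatorname{softmax}(u_k')$ and $\operatorname{softmax}(v_k')$ as controls. As $L\to\infty$, the differences $u_k'-R\ell(p_k)$ and $v_k'-R\ell(q_k)$ tend to $0$, uniformly in $k$ and $r$. So do the extra error in (3.2) and the accumulated extra error in (4.3).

For large $L$, the interpolated curves therefore satisfy the hypotheses of Lemma 3.3. Choose $r$ for which (3.6) holds. Since $x_{k,6}\to0$, the sequence $(\bar x_k)_3$ does not converge. ∎

The case $\vartheta=0$ is the usual multiplicative weights algorithm in self-play, and $\vartheta=2$ is the iteration of [24].

**Remark 5.3.** Assumption (A1) also admits the Euclidean energy restricted to the simplex. Algorithm 1 with $\vartheta=0$ is then gradient descent-ascent with lazy projections. By Theorem 4.1 its averages can fail to converge, although those of the usual projected method always converge [9, 18].

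**Remark 5.4.** Two questions remain open here. We do not know whether a nonquadratic entropy with full domain can satisfy the ergodic theorem for couplings of every rank. We also do not know whether the restriction $\delta_k^p\in\operatorname{ran}T^*$ can be removed from a counterexample like that of Theorem 4.2.

## References

[1] H. N. Alishah, P. Duarte and T. Peixe. Asymptotic dynamics of Hamiltonian polymatrix replicators. *Nonlinearity*, 36, 2023.

[2] S. Aubry and G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D*, 43, 1990.

[3] J. P. Bailey and G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. In *AAMAS*, 2019.

[4] J.-B. Baillon. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris*, 280, 1975.

[5] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer, 1999.

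[6] P. Bianchi. Ergodic convergence of a stochastic proximal point algorithm. *SIAM J. Optim.*, 26, 2016.

[7] P. Bianchi, W. Hachem and A. Salim. A fully stochastic primal-dual algorithm. *Optim. Lett.*, 15, 2021.

[8] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195, 2022. arXiv:2001.07999.

[9] R. E. Bruck. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. *J. Math. Anal. Appl.*, 61, 1977.

[10] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.*, 159, 2016.

[11] A. Gaunersdorfer. Time averages for heteroclinic attractors. *SIAM J. Appl. Math.*, 52, 1992.

[12] J. Hofbauer. Evolutionary dynamics for bimatrix games: a Hamiltonian system? *J. Math. Biol.*, 34, 1996.

[13] J. Hofbauer, S. Sorin and Y. Viossat. Time average replicator and best-reply dynamics. *Math. Oper. Res.*, 34, 2009.

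[14] X. Jiang and L. Vandenberghe. Bregman three-operator splitting methods. arXiv:2203.00252, 2022.

[15] J. Kennedy and J. A. Yorke. Topological horseshoes. *Trans. Amer. Math. Soc.*, 353, 2001.

[16] W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.

[17] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19, 2009.

[18] A. Nemirovski and D. Yudin. Cesàro convergence of the gradient method of approximating saddle points of convex-concave functions. *Soviet Math. Dokl.*, 19, 1978.

[19] F. Orabona. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773, 2026.

[20] G. B. Passty. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. *J. Math. Anal. Appl.*, 72, 1979.

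[21] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.

[22] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[23] Y. Sato, E. Akiyama and J. D. Farmer. Chaos in learning a simple two-person game. *Proc. Natl. Acad. Sci. USA*, 99, 2002.

[24] A. Silveti-Falls, C. Molinari and J. Fadili. A stochastic Bregman primal-dual splitting algorithm for composite optimization. arXiv:2112.11928, 2021.

[25] S. van Strien. Hamiltonian flows with random-walk behaviour originating from zero-sum games and fictitious play. *Nonlinearity*, 24, 2011.

[26] M. I. Zakharevich. On the behaviour of trajectories and the ergodic hypothesis for quadratic mappings of a simplex. *Russian Math. Surveys*, 33, 1978.
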